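# The Number of Rounds Needed to Learn a Stratification for Monte-Carlo Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Monte-Carlo integration of a noisy function when the $n$ evaluations must be requested in $R$ rounds. The benchmark is the one of Carpentier and Munos: the oracle variance of every partition in a dyadic hierarchy, plus a multiple of $n^{-4/3}\sum_v w_v^{2/3}$, where the $w_v$ are the measures of the strata. We prove that the smallest multiple achievable in mean squared error is of order $n^{1/(9\cdot 2^{R-1}-6)}$, uniformly in $R$ and with no logarithmic gap. Learning the partition thus takes $\log_2\log n+O(1)$ rounds, whereas learning the allocation on a known partition takes two. We also determine the optimal exponent for every penalty $\sum_v w_v^s$. It shows that $s=2/3$ is the first value at which no fixed number of rounds reaches the exponent $4/3$.

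## 1 Introduction

The aim of this paper is to measure how much adaptivity is needed to stratify a domain well. A learner integrates a noisy function from $n$ evaluations at points of its choice. When evaluations are run in parallel, or collected in successive surveys, they come in a few rounds, and a point can depend only on the outcomes of earlier rounds.

On a fixed partition, an oracle samples each stratum in proportion to its measure times its standard deviation. This allocation can be learned online [1, 2]. For the pseudo-risk, a proxy for the mean squared error, the minimax cost with $K$ strata is $K^{1/3}n^{-4/3}$ up to logarithms [3]. Carpentier and Munos [4] refine $K^{1/3}$ to $\sum_v w_v^{2/3}$. Their algorithm MC-ULCB competes at this cost, again up to logarithms, with all partitions of a hierarchy at once. It samples a node before deciding to split it, and may descend through order $\log n$ levels.

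Other methods learn a tree from a single pilot sample. Tabord-Meehan [5] obtains the best asymptotic variance among trees of fixed depth in two-stage experiments. Chopin, Wang and Gerber [6] obtain fast rates for some noiseless functions. These works leave a question that, to our knowledge, has not been asked: *what is lost by learning the partition in two rounds, or in $R$ rounds, rather than sequentially?*

Limited adaptivity has been studied for other tasks. Order $\log\log n$ rounds appear in batched bandits [7, 8], from which we borrow doubly exponential batch sizes. Zooming in over several stages is used to estimate boundaries [9] and change points [10]. Integration has a further difficulty. The target is a second-order term, so exploratory samples must be reused almost without loss.

**Contributions:**

- We give an unbiased algorithm, Monte-Carlo with Abstention (MC-A), and a lower bound for all $R$-round algorithms, biased or not. For the benchmark of [4] they match up to constants for every $R$.
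- For every fixed $R$ and every penalty $\sum_v w_v^s$, we determine the optimal exponent of $n$. Two rounds reach the exponent $4/3$ if and only if $s\le 1/2$, and three rounds if and only if $s\le(\sqrt5-1)/2$. These thresholds increase to $2/3$.

Section 2 sets up the problem. Section 3 presents MC-A, states the results and discusses them. The proofs are in the Supplementary Material.

## 2 Preliminaries

### 2.1 The function

Let $(\mathcal X,\nu)$ be a probability space. An evaluation at $x$ returns a fresh random variable $F(x)$, whose law depends only on $x$. We write
$$g(x)=\mathbb EF(x),\qquad e(x,m)=\mathbb E(F(x)-m)^2,\qquad \mu=\int g\,d\nu .$$
The goal is to estimate $\mu$. We fix a constant $b\ge4$.

**Assumption 1.** For all $x\in\mathcal X$ and $m\in[-1,1]$, we have $e(x,0)\le1$ and $\mathbb E(F(x)-m)^4\le b\,e(x,m)$.

This holds if $|F|\le1$. After rescaling, and for a suitable $b$, it also holds under Assumption 1 of [4]. The letters $c,C$ denote positive constants that depend only on $b$, unless stated otherwise.

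### 2.2 The hierarchical partitioning

As in [4], we fix an infinite binary tree of measurable sets. Its root is $\mathcal X$, and each node is split into two children of equal measure. A *partition* $\mathcal N$ is a finite set of nodes that partitions $\mathcal X$.

For a node $v$, let $w_v=\nu(v)$. Let $\mu_v$ and $\sigma_v^2$ be the mean and variance of an evaluation at a point drawn from $\nu(\cdot\mid v)$. For $0<s<1$, put
$$\Sigma_{\mathcal N}=\sum_{v\in\mathcal N}w_v\sigma_v\le1,\qquad \Pi_s(\mathcal N)=\sum_{v\in\mathcal N}w_v^s\ge 1 .$$
Up to rounding, the oracle allocation on $\mathcal N$ has variance $\Sigma_{\mathcal N}^2/n$.

### 2.3 Performance of an algorithm with $R$ rounds

In each round, an algorithm submits a list of points. The length and content of the list may depend on earlier outcomes and on internal randomness. After $R$ rounds and at most $n$ evaluations, it returns an arbitrary estimate $\hat\mu$. The case $R=n$ is fully sequential.

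Let $\mathcal E_{R,s}(n)$ be the infimum of the $\varepsilon\ge0$ for which some $R$-round algorithm satisfies
$$n\,\mathbb E(\hat\mu-\mu)^2\le\Sigma_{\mathcal N}^2+\varepsilon\,\Pi_s(\mathcal N)\tag{1}$$
for every $F$ obeying Assumption 1 and every partition $\mathcal N$.

### 2.4 A known partition as a point of comparison

**Proposition 1.** *For each partition $\mathcal N$, there is a two-round algorithm, depending on $\mathcal N$, such that $n\,\mathbb E(\hat\mu-\mu)^2\le\Sigma_{\mathcal N}^2+Cn^{-1/3}\Pi_{2/3}(\mathcal N)$ under Assumption 1.*

This is the usual pilot method, with the pilot sizes $(nw_v)^{2/3}$ of [4]. We include a proof in Appendix A.

## 3 Algorithm MC-A

### 3.1 Additional definitions

We use importance sampling with a control variate. Given functions $q>0$ and $m$, draw $X$ with density $q/\int q\,d\nu$ and form
$$\int m\,d\nu+\Big(\int q\,d\nu\Big)\frac{F(X)-m(X)}{q(X)}.\tag{2}$$
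This variable has mean $\mu$. Its variance is at most
$$\int q\,d\nu\int\frac{e(\cdot,m)}q\,d\nu\le\Psi(q,m)^2,\qquad\text{where }\ \Psi(q,m)=\frac12\int\Big(q+\frac{e(\cdot,m)}q\Big)d\nu .\tag{3}$$

We learn $(q,m)$ through regression with a reject option (see e.g. [11]). A *rule* is a map $\phi:\mathcal X\to[-1,1]\cup\{*\}$, where $*$ means abstention. Its loss at *level* $t\in(0,1]$ is
$$\ell_t(\phi)(x)=\begin{cases}t^2&\text{if }\phi(x)=*,\\ e(x,\phi(x))&\text{otherwise.}\end{cases}$$
Let $\Gamma$ be the measure $t^{-2}dt$ on $(0,1)$ plus a unit mass at $1$. Then
$$\int\min(t^2,\sigma^2)\,d\Gamma(t)=2\sigma\qquad(0\le\sigma\le1).\tag{4}$$
So $2\Sigma_{\mathcal N}$ is a mixture, over levels, of the least loss of a rule constant on the strata of $\mathcal N$. This is in the spirit of mixture representations of scoring rules [12].

### 3.2 The fitting scheme

The scheme FIT takes a level $t$, a rate $\rho\ge0$, and a function $\omega:\mathcal X\to[0,1]$. Its data are evaluations at the points of a Poisson process of intensity $\rho\,\omega\,d\nu$, split into two halves by fair coins. Fix $\zeta\in(1/3,1/2)$ and set
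$$W=\frac1{\rho t^2},\qquad \operatorname{pen}(v)=t^2w_v\min\{1,(W/w_v)^\zeta\},\qquad\operatorname{pen}(\mathcal N)=\sum_{v\in\mathcal N}\operatorname{pen}(v),$$
with $W=\infty$ if $\rho=0$. Penalties that depend on the size of a cell are familiar from dyadic decision trees [13].

Let $\omega_v=\int_v\omega\,d\nu$. Each node receives an action $\hat\phi_v$ and a score $\hat L_v$, as follows.

- If $w_v\le W$ or $\omega_v=0$, set $\hat\phi_v=*$ and $\hat L_v=t^2\omega_v$.
- Otherwise, compute $\frac2{\rho\omega_v}\sum F$ over the first-half data in $v$, and clip it to $[-1,1]$ to get $\hat m_v$. Compute $\hat V_v=\frac2\rho\sum(F-\hat m_v)^2$ over the second-half data in $v$. Set $\hat L_v=\min(\hat V_v,t^2\omega_v)$. Set $\hat\phi_v=\hat m_v$ if $\hat V_v<t^2\omega_v$, and $\hat\phi_v=*$ otherwise.

FIT selects a partition $\hat{\mathcal N}$ minimising $\sum_{v\in\mathcal N}\hat L_v+2c_0\operatorname{pen}(\mathcal N)$, where $c_0=c_0(b,\zeta)$ is given by Lemma 2. Splitting a node with $w_v\le W$ does not change this criterion, so the minimisation is over a finite set. Ties are broken in a fixed order. The output is the rule $\hat\phi$ equal to $\hat\phi_v$ on each $v\in\hat{\mathcal N}$.

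### 3.3 Algorithm Monte-Carlo with Abstention

The budget is divided into *stages*, which are not the same as rounds. A *schedule* consists of:

- positive stage sizes $n_0,\dots,n_J$ with sum $n$;
- numbers $\kappa_{ij}\ge0$, for $i<j$, with $\sum_i\kappa_{ij}\le1$ and $\sum_jn_j\kappa_{ij}\le n_i/42$;
- for each pair $(j,t)$, at most one *parent* stage $i<j$, with $\kappa_{ij}>0$.

MC-A first draws independent variables $M_j\sim\mathrm{Poisson}(n_j/2)$. If some $M_j$ exceeds $n_j$, it runs crude Monte-Carlo. Otherwise each stage $j$ is defined by the following three steps.

**Rules.** The stage has a randomised rule $\Phi_{j,t}$ at every level. We write $\mathbb P_U,\mathbb E_U$ for this auxiliary randomness, which is always integrated out, and put $r_j(t,x)=\mathbb P_U(\Phi_{j,t}(x)=*)$.

If $(j,t)$ has no parent, set $\Phi_{j,t}\equiv*$ and $\rho=0$. If it has parent $i$, let $\Phi^-=\Phi_{i,U\kappa_{ij}t}$, with $U$ a fresh uniform variable on $(0,1)$. Run FIT at level $t$ on the kept candidates of stage $i$ (defined next) of level at most $\kappa_{ij}t$, with
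$$\rho=n_i\kappa_{ij}t/2,\qquad\omega(x)=\mathbb P_U(\Phi^-(x)=*).$$
Set $\Phi_{j,t}=\Phi^-$ where $\Phi^-\ne*$, and $\Phi_{j,t}=\hat\phi$ elsewhere.

**Points.** Draw $M_j$ candidates $(t,x)$ from $dt\otimes\nu$ on $(0,1]\times\mathcal X$, and keep each with probability $r_j(t,x)$. Complete the kept points to a total of $n_j$, using fresh points with density proportional to
$$q_j(x)=\int_0^1r_j(t,x)\,dt .$$

**Estimate.** At each of these points, form (2) with $q_j$ and
$$m_j(x)=\frac1{h_j(x)}\int\mathbb E_U\big[\Phi_{j,t}(x);\,\Phi_{j,t}(x)\ne*\big]\,d\Gamma(t),\qquad h_j(x)=1+\int_0^1\frac{1-r_j(t,x)}{t^2}\,dt .$$

The output $\hat\mu$ is the average of all $n$ values (2). For $t\le n^{-1/3}$ we have $W\ge1$, so every rule at such a level abstains. Hence $q_j\ge n^{-1/3}$ and $h_j<\infty$.

It remains to arrange the evaluations in rounds. The *depth* of $(j,t)$ is $0$ if it has no parent. If it has parent $i$, its depth is one plus the largest depth of $(i,t')$ over $t'\le\kappa_{ij}t$. A rule of depth $k$ can be computed from the kept candidates of depth less than $k$. So if all depths are at most $R-1$, MC-A runs in $R$ rounds: kept candidates of depth $k$ are evaluated in round $k+1$, and all other points in round $R$.

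### 3.4 Main results

**Theorem 1.** *There are $c,C,n_*$, depending only on $b$, such that for all $n\ge n_*$ and all $R\ge1$,*
$$c\,\lambda\,n^{-1/3}\le\mathcal E_{R,2/3}(n)\le C\,\lambda\,n^{-1/3},\qquad\text{where }\ \lambda=n^{1/(9\cdot2^{R-1}-6)}.$$

For a general $s$, put
$$a=\frac s{1-s},\qquad A_k=\sum_{i=0}^{k-1}a^i,\qquad\gamma_{R,s}=\frac{A_{R-1}}{2A_{R-1}+a^{R-1}} .$$

**Theorem 2.** *For fixed $R\ge1$ and $s\in(0,1)$, as $n\to\infty$,*
$$\mathcal E_{R,s}(n)=n^{-\min(1/3,\ \gamma_{R,s})+o(1)} .$$

The upper bounds are attained by unbiased algorithms (Appendices B and C). The lower bounds use only functions with values in $\{-1,0,1\}$ and partitions with bounded $\Pi_s$ (Appendix D).

### 3.5 Discussion

**The number of rounds:** For $s=2/3$ and $R=1,2,3,4$, the excess mean squared error per unit of penalty is of order
$$n^{-1},\qquad n^{-5/4},\qquad n^{-13/10},\qquad n^{-29/22}.$$
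It is within a constant factor of the sequential optimum if and only if $R\ge\log_2\log n-O(1)$. Even a polylogarithmic loss, as allowed in [4], requires $(1-o(1))\log_2\log n$ rounds. By Proposition 1, the need for more than two rounds comes entirely from not knowing the partition.

**The exponent $2/3$ is critical:** We have $\gamma_{R,s}\ge1/3$ if and only if $a^{R-1}\le1+a+\dots+a^{R-2}$. For $R=2,3,4$, this gives $s\le1/2$, $s\le0.618\ldots$ and $s\le0.647\ldots$, and the thresholds increase to $2/3$. The parameter $s$ acts as a dimension. A dyadic partition of $[0,1]^d$ refined to depth $h$ along a Lipschitz hypersurface has $\Pi_{1-1/d}=O(h)$. Against such partitions of the square with $h=O(\log n)$, two rounds give an excess of at most $n^{-4/3+o(1)}$.

**Where the rate comes from:** The following heuristic is made rigorous in Appendix D. Hide a noisy set of measure $p$ in a region where $F=0$. An algorithm that loses only $p/n$ can spend about $np$ evaluations in that region. If it has confined the set to measure $p_{k-1}$, it hits it about $np^2/p_{k-1}$ times. A bounded penalty allows a set of measure $p_k$ to contain $p_k^{-a}$ independently placed pieces, and each needs its own hit. So one round leads at best to $p_k^{-a}\approx np^2/p_{k-1}$. Going from $p_0\approx1$ to $p_{R-1}\approx p$ forces $p\gtrsim n^{-\gamma_{R,s}}$.

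**Comparison with MC-ULCB:** Our bounds concern the mean squared error itself, and our estimate is not a plain stratified average. The second-order term in [4] carries an extra factor $\Sigma_{\mathcal N}$, which we do not track. Like [4], we count evaluations. We have not optimised constants or computing time.

## Conclusion

We have determined the cost of limited adaptivity when competing with a hierarchy of stratifications. A single pilot suffices to learn an allocation. When the partition must also be learned, a single pilot loses a factor $n^{1/12}$ in the second-order term, and each further round roughly halves this exponent.

---

# Supplementary Material

## A Proof of Proposition 1

Let $P=n^{-1/3}\Pi_{2/3}(\mathcal N)$. If $P>1/8$, crude Monte-Carlo suffices. Otherwise put $\epsilon_v=\min\{1,(nw_v)^{-1/3}\}$, so that $\sum w_v\epsilon_v\le P$.

If $\epsilon_v=1$, set $m_v=0$ and $q_v=1$. In every other stratum, draw two samples of size $\lceil\epsilon_v^{-2}\rceil$. This uses at most $4nP$ evaluations. Let $m_v$ be the clipped mean of the first sample, let $\hat V_v$ be the mean of $(F-m_v)^2$ over the second, and set $q_v=\hat V_v^{1/2}+\epsilon_v$.

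Put $V_v=\sigma_v^2+(m_v-\mu_v)^2$ and $D_v=q_v-V_v^{1/2}$. Then $\mathbb EV_v\le\sigma_v^2+\epsilon_v^2$. Also $\mathbb ED_v^2\le C\epsilon_v^2$, because $\operatorname{Var}(\hat V_v\mid m_v)\le bV_v\epsilon_v^2$. Since
$$V_v/q_v=V_v^{1/2}-D_v+D_v^2/q_v\qquad\text{and}\qquad q_v\ge\epsilon_v,$$
each of $\mathbb Eq_v$, $\mathbb E(V_v/q_v)$ and $(\mathbb EV_v)^{1/2}$ is at most $\sigma_v+C\epsilon_v$. Independence between strata gives
$$\mathbb E\Big[\sum_vw_vq_v\sum_vw_vV_v/q_v\Big]\le(\Sigma_{\mathcal N}+CP)^2 .$$
Averaging (2) over the remaining evaluations, of which there are at least $n(1-4P)$, proves the claim. ∎

## B Preliminary results on FIT

In Appendices B and C.1, constants may also depend on $\zeta$. Write $L_v(\phi)=\int_v\omega\,\ell_t(\phi)\,d\nu$, and let $L_v^*$ be its minimum over constant actions. Define the error at $v$ by
$$\Delta_v=|\hat L_v-L_v^*|+L_v(\hat\phi_v)-L_v^* .$$

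**Lemma 1.** *We have $\|\Delta_v\|_2\le C_1\operatorname{pen}(v)$ for a constant $C_1$. If $w_v\le W$, then $\Delta_v\le2t^2w_v$.*

**Proof.** The cases $w_v\le W$ and $\omega_v=0$ are immediate. Otherwise put $\theta=t^2\omega_v$, $\bar g=\omega_v^{-1}\int_v\omega g\,d\nu$, $V^*=L_v(\bar g)$ and $V=L_v(\hat m_v)$. Then $L_v^*=V^*\wedge\theta$, and
$$\mathbb E(V-V^*)=\omega_v\,\mathbb E(\hat m_v-\bar g)^2\le2/\rho .$$
Comparing both $\hat L_v$ and $L_v(\hat\phi_v)$ with $V\wedge\theta$ gives
$$\Delta_v\le2|\hat V_v-V|\,\mathbf 1\{\hat V_v\wedge V<\theta\}+2(V\wedge\theta-V^*\wedge\theta).$$
The last bracket has second moment at most $\theta\,\mathbb E(V-V^*)\le2\theta/\rho$.

Now condition on the first half of the data. The variable $\hat V_v$ is compound Poisson with nonnegative jumps, mean $V$, and variance at most $2bV/\rho$. If $V\le2\theta$, this variance is at most $4b\theta/\rho$. If $V>2\theta$, Chernoff's bound with $e^{-y}\le1-y+y^2/2$ gives $\mathbb P(\hat V_v<\theta)\le e^{-\rho V/(16b)}$. In that case
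$$\mathbb E\big[(\hat V_v-V)^2;\,\hat V_v<\theta\big]\le V^2e^{-\rho V/(16b)}\le(16b/\rho)^2 .$$
Both $\theta$ and $1/\rho$ are at most $t^2w_v$. Hence $\mathbb E\Delta_v^2\le Ct^2w_v/\rho\le C\operatorname{pen}(v)^2$, using $\zeta<1/2$. ∎

The next lemma replaces a union bound over nodes, which would cost a logarithm.

**Lemma 2.** *There are a constant $c_0$ and a random variable $Y\ge0$ with $\|Y\|_2\le C\operatorname{pen}(\mathcal X)$ such that, simultaneously for all partitions,*
$$\sum_{v\in\mathcal N}\Delta_v\le c_0\operatorname{pen}(\mathcal N)+Y .$$

**Proof.** Let $C_2=\max\{C_1+3,\ C_1/(1-2^{\zeta-1/2})\}$ and $c_0=5C_2$. Define
$$Y_v=\sup_{\mathcal M}\Big[\sum_{u\in\mathcal M}\Delta_u-c_0\big(\operatorname{pen}(\mathcal M)-\operatorname{pen}(v)\big)\Big]\ge0,$$
where $\mathcal M$ ranges over partitions of $v$. Note that $\operatorname{pen}(\mathcal M)\ge\operatorname{pen}(v)$. We show by upward induction that $\|Y_v\|_2\le C_2\operatorname{pen}(v)$.

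If $w_v<2W$, Lemma 1 gives $Y_v\le\max(\Delta_v,2t^2w_v)\le\Delta_v+3\operatorname{pen}(v)$, as required.

If $w_v\ge2W$, each of the children $v',v''$ has penalty $2^{\zeta-1}\operatorname{pen}(v)$, and
$$Y_v=\max(\Delta_v,X),\qquad X=Y_{v'}+Y_{v''}-c_0(2^\zeta-1)\operatorname{pen}(v).$$
Since $\zeta>1/3$, we have $5(2^\zeta-1)\ge2^\zeta$, so $\mathbb EX\le0$. The variables $Y_{v'}$ and $Y_{v''}$ are independent, because they use disjoint parts of a Poisson process. Therefore
$$\|X_+\|_2\le(\operatorname{Var}X)^{1/2}\le2^{\zeta-1/2}C_2\operatorname{pen}(v).$$
Adding $\|\Delta_v\|_2$ completes the induction. Take $Y=Y_{\mathcal X}$. ∎

Predictions are passed on to later stages, so we also need to control the loss on the set where FIT predicts.

**Lemma 3.** *Fix a partition $\mathcal N$. There are random variables $G\ge0$ and $H\in[0,c_0t^2]$, with $\|G\|_2\le C\operatorname{pen}(\mathcal N)$, such that for every rule $\psi$ constant on the strata of $\mathcal N$ and every $t'\ge t$,*
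$$\int\omega\,[\ell_t(\hat\phi)-\ell_t(\psi)]\,d\nu\le G-H,\tag{5}$$
$$\int_{\{\hat\phi\ne*\}}\omega\,[\ell_{t'}(\hat\phi)-\ell_{t'}(\psi)]\,d\nu\le G+2H.\tag{6}$$

**Proof.** Let $\mathcal M$ be any partition. Apply Lemma 2 to $\hat{\mathcal N}$, then the minimality of $\hat{\mathcal N}$, then Lemma 2 to $\mathcal M$. This gives
$$L_{\mathcal X}(\hat\phi)\le\sum_{v\in\mathcal M}L_v^*+3c_0\operatorname{pen}(\mathcal M)-c_0\operatorname{pen}(\hat{\mathcal N})+2Y .$$
Set $G=3c_0\operatorname{pen}(\mathcal N)+2Y$ and $H=c_0\operatorname{pen}(\hat{\mathcal N})$. Taking $\mathcal M=\mathcal N$ proves (5).

Next let $\mathcal M$ be the common refinement of $\mathcal N$ and $\hat{\mathcal N}$. It is a subset of $\mathcal N\cup\hat{\mathcal N}$, so
$$\sum_{v\in\mathcal M}[L_v(\hat\phi)-L_v^*]\le G+2H .$$
Every term is nonnegative, so we may keep only the strata where $\hat\phi\ne*$. On these, $L_v^*\le L_v(\psi)$, $\ell_{t'}(\hat\phi)=\ell_t(\hat\phi)$ and $\ell_{t'}(\psi)\ge\ell_t(\psi)$. This proves (6). ∎

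## C Proof of the upper bounds

### C.1 Risk of MC-A for a general schedule

Write $\operatorname{pen}_{j,t}$ for the penalty with the value of $\rho$ assigned to $(j,t)$. Set
$$P_j=\int\operatorname{pen}_{j,t}(\mathcal N)\,d\Gamma(t)\le\int t^2\,d\Gamma(t)=2 .$$

**Proposition 2.** *MC-A is unbiased, and for every partition $\mathcal N$,*
$$n\operatorname{Var}\hat\mu\le\Sigma_{\mathcal N}^2+C\sum_j\frac{n_j}nP_j+\sum_j\frac2{n_j}.$$

**Proof.** For the analysis, define the candidates and rules as in Section 3.3 even when some $M_j>n_j$. Write $\Sigma=\Sigma_{\mathcal N}$ and $\Psi_j=\Psi(q_j,m_j)$.

**Step 1. Variance.** Condition on all the $M_j$, with $M_j\le n_j$, and on the stages before $j$. Then $(q_j,m_j)$ is fixed, and the $n_j$ points of stage $j$ are independent with density proportional to $q_j$. The centred stage sums are thus martingale differences, whatever the order in which the evaluations are made. Crude Monte-Carlo is also unbiased, and $\mathbb P(M_j>n_j)\le2/n_j$ by Chebyshev's inequality. So $\hat\mu$ is unbiased, and (3) gives
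$$n\operatorname{Var}\hat\mu\le\sum_j\frac{n_j}n\,\mathbb E\Psi_j^2+\sum_j\frac2{n_j}.\tag{7}$$

**Step 2. From rules to $\Psi_j$.** Fix $x$. The function $1-r_j(\cdot,x)$ takes values in $[0,1]$ and has integral $1-q_j$. As $t^{-2}$ is decreasing,
$$h_j\ge1+\int_{q_j}^1t^{-2}dt=1/q_j .$$
Abstaining at the atom $t=1$ costs $1\ge e(x,0)$, so it costs at least as much as predicting $0$. Jensen's inequality now gives
$$\int\mathbb E_U\ell_t(\Phi_{j,t})(x)\,d\Gamma(t)\ge q_j+h_j\,e(x,m_j)\ge q_j+e(x,m_j)/q_j .$$
Let $\psi_t$ equal $\mu_v$ on the strata of $\mathcal N$ with $\sigma_v\le t$, and $*$ on the others. By (4),
$$2(\Psi_j-\Sigma)\le\iint\mathbb E_U[\ell_t(\Phi_{j,t})-\ell_t(\psi_t)]\,d\nu\,d\Gamma(t).\tag{8}$$

**Step 3. Inherited errors.** Suppose $(j,t)$ has parent $i$. Given the stages before $i$, but not $M_i$, its data form a Poisson process of intensity $\rho\,\omega\,d\nu$. Let $G_j(t),H_j(t)$ be given by Lemma 3, and define recursively
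$$I_j^-(t)=\int_0^1I_i(u\kappa_{ij}t)\,du,\qquad I_j(t)=I_j^-(t)+G_j(t)+2H_j(t).$$
If there is no parent, take $I_j^-(t)=H_j(t)=0$ and $I_j(t)=G_j(t)=t^2$.

Split according to whether $\Phi^-$ abstains. By (6) and induction on $j$,
$$\int\mathbb E_U\big[\ell_{t'}(\Phi_{j,t})-\ell_{t'}(\psi_{t'});\ \Phi_{j,t}\ne*\big]\,d\nu\le I_j(t)\qquad\text{for all }t'\ge t .$$
The same split, with (5), bounds the inner integral in (8) by $I_j^-(t)+G_j(t)-H_j(t)$.

For $0<y\le1$ we have $\int_{[y,1]}t^{-1}d\Gamma=(1+y^{-2})/2\le y^{-2}$. Fubini's theorem then gives the Hardy inequality
$$\int\!\!\int_0^1I(u\kappa t)\,du\,d\Gamma(t)\le\kappa\int I\,d\Gamma\qquad(I\ge0,\ 0<\kappa\le1).$$
Let $\tilde G_j,\tilde H_j,\tilde I_j$ be half the $\Gamma$-integrals of $G_j,H_j,I_j$, and put $u_j=\tilde G_j+\sum_i\kappa_{ij}\tilde I_i$. We obtain
$$0\le\Psi_j\le\Sigma+u_j-\tilde H_j,\qquad\tilde I_j\le u_j+2\tilde H_j .\tag{9}$$

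**Step 4. Cancellation between stages.** Let $\varphi(y)=y^2+2\Sigma y$. By (9), $\tilde H_j\le\Sigma+u_j$, so $\varphi(\tilde H_j)\le3(\Sigma+u_j)\tilde H_j$. Hence
$$\Psi_j^2-\Sigma^2\le(\Sigma+u_j)(\Sigma+u_j-\tilde H_j)-\Sigma^2\le\varphi(u_j)-\tfrac13\varphi(\tilde H_j).$$
Also $\varphi(\tilde I_j)\le3\varphi(u_j)+6\varphi(\tilde H_j)$. Combining these, and using convexity with $\sum_i\kappa_{ij}\le1$,
$$\Psi_j^2-\Sigma^2+\tfrac1{18}\varphi(\tilde I_j)\le\tfrac76\varphi(u_j)\le\tfrac73\varphi(\tilde G_j)+\tfrac73\sum_i\kappa_{ij}\varphi(\tilde I_i).$$
Multiply by $n_j$ and sum over $j$. Since $\sum_jn_j\kappa_{ij}\le n_i/42$, the terms in $\tilde I$ on the left absorb those on the right. Thus
$$\sum_jn_j(\Psi_j^2-\Sigma^2)\le\tfrac73\sum_jn_j\varphi(\tilde G_j).$$
Minkowski's inequality gives $\|\tilde G_j\|_2\le CP_j$. As $P_j\le2$ and $\Sigma\le1$, we get $\mathbb E\varphi(\tilde G_j)\le CP_j$. Inserting this in (7) concludes the proof. ∎

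For $R=1$, crude Monte-Carlo gives $\mathcal E_{1,s}\le1$, as both theorems require. We now take $R\ge2$ and $n$ large.

Both schedules below use weights with $\alpha_J=1$ and $\alpha_{j-1}\le\alpha_j/2$. We set $n_j=\lfloor\alpha_jn/2\rfloor$ for $j<J$ and give the rest to stage $J$. Then $n_J\ge n/2$ and $\alpha_jn/4\le n_j\le\alpha_jn$.

### C.2 The schedule for Theorem 1

We may assume $2^R\le\log_2n$. Indeed $\lambda\le2^{4/3}$ for the largest such $R$, and further rounds can be left unused. Take $\zeta=2/5$, $J=R$, and
$$\alpha_{R-k}=2^{-k}\lambda^{-\frac32(2^k-1)},\qquad\kappa_{j-1,j}=\frac{n_{j-1}}{42\,n_j},$$
with all other $\kappa_{ij}$ equal to zero. Since $\lambda^{3\cdot2^{R-1}}=\lambda^2n^{1/3}$, we have
$$\alpha_0=2^{-R}\lambda^{-1/2}n^{-1/3},\qquad\alpha_1^2\le\lambda n^{-1/3},\qquad\alpha_j^2/\alpha_{j-1}=2^{1-(R-j)}\lambda^{3/2}.\tag{10}$$

Let $\tau=\prod_{j=2}^R\kappa_{j-1,j}$, so that $\tau\le n_1/n_R\le\alpha_1$. The pairs $(0,t)$, and the pairs $(1,t)$ with $t\le\tau$, have no parent. Every other pair $(j,t)$ has parent $j-1$.

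The depth of $(j,t)$ is at most $j$. A chain of parents starting from stage $R$ reaches stage $1$ at a level at most $\tau$, and stops there. So all depths are at most $R-1$, and the $R+1$ stages fit into $R$ rounds.

The pairs without parent contribute at most $2\alpha_0+\alpha_1\tau\le3\lambda n^{-1/3}$ to $\sum_j(n_j/n)P_j$. For the other pairs, $\rho=N_jt$ with $N_j\ge cn\alpha_{j-1}^2/\alpha_j$, and
$$\int t^2w\min\{1,(N_jwt^3)^{-2/5}\}\,d\Gamma(t)\le7w^{2/3}N_j^{-1/3}.$$
By (10), their contribution at stage $j$ is at most
$$C(\alpha_j^2/\alpha_{j-1})^{2/3}n^{-1/3}\Pi_{2/3}(\mathcal N)\le C\,2^{-2(R-j)/3}\lambda n^{-1/3}\Pi_{2/3}(\mathcal N).$$
This is summable uniformly in $R$. Finally $\sum_j2/n_j\le Cn^{-1/2}\log n$. Proposition 2 gives the upper bound of Theorem 1. ∎

### C.3 The schedule for Theorem 2

Here constants may depend on $R$ and $s$. The quantity $\mathcal E_{R,s}$ is nondecreasing in $s$. The exponent $\gamma=\gamma_{R,s}$ decreases continuously to $0$ as $s\to1$, and is at least $1/3$ at $s=1/2$. It therefore suffices to treat $\gamma<1/3$. In this case $s>1/2$, and $a^k\ge A_k$ for all $k\le R-1$, since $A_k/a^k$ increases with $k$.

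Take $\zeta=\max(2/5,1-s)$, $p=n^{-\gamma}$ and $z=np^{a+1}$. The identity $2A_{R-1}+a^{R-1}=(a+1)A_{R-1}+1$ gives $z^{-A_{R-1}}=p$, so $z\ge1$. Set
$$J=\lceil\tfrac23\log_2n\rceil+2,\qquad\alpha_j=2^{j-J},\qquad\kappa_{ij}=\frac{n_i}{42Jn_j}\le\frac{\alpha_i}{\alpha_j}.$$

**Step 1. Parents.** Write $\alpha=\alpha_j$. If $\alpha t\le p$, the pair $(j,t)$ has no parent. Otherwise let $f=(\alpha^at^{a-2}/z)^{1/2}$. Since $\alpha,t>p$,
$$f^2\le\max\Big(\frac1z,\frac1{np^3}\Big)\le1,\qquad(f\alpha)^2=\Big(\frac{\alpha t}p\Big)^{a+1}\frac\alpha{nt^3}\ge n^{-4/3}.\tag{11}$$
So there is a stage $i<j$ with $f\alpha/4<\alpha_i\le f\alpha/2$. We take it as the parent.

**Step 2. Depth.** For $k\le R-1$, let
$$d_k(\alpha,t)=z^{-A_k}\alpha^{a^k+A_k}t^{a^k-A_k}.$$
This function is nondecreasing in both arguments. It satisfies $d_0(\alpha,t)=\alpha t$ and $d_{k-1}(f\alpha,ft)=d_k(\alpha,t)$. The parent has $\alpha_i\le f\alpha$ and $\kappa_{ij}t\le ft$. By induction on $k$, the condition $d_k(\alpha_j,t)\le p$ therefore implies that $(j,t)$ has depth at most $k$. As $d_{R-1}\le z^{-A_{R-1}}=p$, all depths are at most $R-1$.

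**Step 3. Risk.** The pairs without parent contribute at most $2p$ to $\alpha_jP_j$. For the others, $\rho\ge cn(f\alpha)^2t/(J\alpha)$, so (11) gives $W\le CJ(p/\alpha t)^{a+1}$. Since $\zeta\ge1-s=1/(a+1)$,
$$\alpha\operatorname{pen}_{j,t}(\mathcal N)\le\alpha t^2W^{1-s}\Pi_s(\mathcal N)\le CJ\,t\,p\,\Pi_s(\mathcal N).$$
Integrate against $\Gamma$ over $t>p$ and sum over $j$. As $\sum_j2/n_j\le Cn^{-1/3}$, Proposition 2 gives $\mathcal E_{R,s}(n)\le Cn^{-\gamma}\log^3n$. ∎

## D Proof of the lower bounds

### D.1 A bound on the Bayes risk

Let $Z_0$ and $S_0$ be the two children of the root. Consider any random construction of $K$ disjoint nodes $Z_1,\dots,Z_K\subset S_0$, each of measure $p/K$. On $Z_j$, for $0\le j\le K$, let $F=\pm1$ with mean $\theta_j$. Elsewhere let $F=0$.

The $\theta_j$ are independent of each other and of the construction, with densities $\eta_j^{-1}\cos^2(\pi\theta/2\eta_j)$ on $[-\eta_j,\eta_j]$. We take $\eta_0=n^{-1/4}$, and $\eta_j=1/2$ for $j\ge1$.

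Let $\iota$ be uniform on $\{1,\dots,K\}$ and independent of everything else. Let $T$ be the number of evaluations in $Z_\iota$, and let $B$ be the expected number of evaluations in $S_0$. The next lemma is a van Trees argument [14], localised to an event.

**Lemma 4.** *Let $\Omega$ be an event determined by the construction, by $\iota$, and by the algorithm's randomness and observations. For $n\ge4$,*
$$n\,\mathbb E(\hat\mu-\mu)^2\ge\frac14-\frac3{\sqrt n}+\frac B{4n}+\frac{np^2}K\cdot\frac{\mathbb P(\Omega)^2}{4\,\mathbb E[T;\Omega]+40}.\tag{12}$$

**Proof.** Condition on all the variables that determine $\Omega$. The likelihood factorises, so the $\theta_j$ remain independent. If $v_j$ is the posterior variance of $\theta_j$, the risk is at least $\frac14\mathbb Ev_0+\frac{p^2}K\mathbb Ev_\iota$.

The posterior density $f_j$ and its derivative vanish at $\pm\eta_j$. Integration by parts and Cauchy–Schwarz give $v_j\mathcal I_j\ge1$, where
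$$\mathcal I_j=\int\frac{(f_j')^2}{f_j}=\int(-\log f_j)''f_j=\int\Big[\frac{\pi^2}{2\eta_j^2\cos^2(\pi\theta/2\eta_j)}+\sum\frac1{(1+F\theta)^2}\Big]f_j(\theta)\,d\theta .$$
The sum runs over the evaluations in $Z_j$. The first term contributes $\pi^2/\eta_j^2$ to $\mathbb E\mathcal I_j$.

For $j=0$, each fresh evaluation contributes $(1-\theta_0^2)^{-1}\le1+2n^{-1/2}$ in conditional expectation. Hence $\mathbb E\mathcal I_0\le n-B+12\sqrt n$, and
$$n\,\mathbb Ev_0\ge n/\mathbb E\mathcal I_0\ge1+B/n-12/\sqrt n .$$
For $j\ge1$, each summand is at most $4$, so $\mathbb E[\mathcal I_\iota;\Omega]\le4\,\mathbb E[T;\Omega]+40$. Finally, Cauchy–Schwarz gives $\mathbb P(\Omega)^2\le\mathbb Ev_\iota\cdot\mathbb E[\mathcal I_\iota;\Omega]$. ∎

Let $\mathcal N$ be the coarsest partition containing $Z_0,\dots,Z_K$. It satisfies
$$\Sigma_{\mathcal N}^2\le(1/2+p)^2\le1/4+2p.\tag{13}$$

**Lemma 5.** *For large $n$ and all $R$, we have $\mathcal E_{R,s}(n)\ge c_sn^{-1/3}$, where $c_s>0$ depends only on $s$.*

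**Proof.** Take $K=1$, and let $Z_1$ be a uniformly chosen node in $S_0$ of measure $p\in(n^{-2/3}/2,\,n^{-2/3}]$. Then $\Pi_s(\mathcal N)\le C_s$.

If $B>n^{2/3}/32$, the third term of (12) is at least $n^{-1/3}/128$. Otherwise, with probability at least $3/4$, there are at most $n^{2/3}/8$ evaluations in $S_0$. Until $Z_1$ is hit, the run agrees with the run in which $F=0$ on $S_0$. In that run, the first $n^{2/3}/8$ points of $S_0$ hit $Z_1$ with probability at most $1/4$. So $\Omega=\{T=0\}$ has probability at least $1/2$, and the last term of (12) is at least $n^{-1/3}/640$.

In both cases, comparing (12) with (1) and (13) proves the claim. ∎

### D.2 A set that cannot be located in $R$ rounds

Let $\frac12=p_0\ge p_1\ge\dots\ge p_R=p$ and $1=K_1\le\dots\le K_R$ be integer powers of two. Put $K_{R+1}=K_R$ and
$$\varepsilon_k=\frac{16np^2}{p_{k-1}K_{k+1}}\qquad(1\le k\le R).$$

**Proposition 3.** *Suppose that*
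$$\sum_{k<R}\sqrt{\varepsilon_k}\le\frac18,\qquad\frac3{\sqrt n}\le p\le2^{-13}p_{R-1},\qquad K_R\le2^{-11}np .\tag{14}$$
*Then $\mathcal E_{R,s}(n)\ge c_s\,p\big/\sum_{k=1}^RK_k^{1-s}p_{k-1}^s$.*

**Proof.**

**Step 1. Construction.** For $k=1,\dots,R$, divide $S_{k-1}$ into $K_k$ nodes of equal measure, called *$k$-blocks*. In each block, independently choose a uniform descendant of measure $p_k/K_k$. Let $S_k$ be the union of the chosen nodes. The nodes forming $S=S_R$ are $Z_1,\dots,Z_{K_R}$.

Apart from the $Z_j$, the strata of $\mathcal N$ are the siblings along the paths from blocks to their chosen descendants. Summing a geometric series along each path gives
$$\Pi_s(\mathcal N)\le1+K_R^{1-s}p^s+\frac1{2^s-1}\sum_kK_k^{1-s}p_{k-1}^s\le\bar\Pi:=C_s\sum_kK_k^{1-s}p_{k-1}^s .$$

Suppose that an $R$-round algorithm satisfies (1) with $\varepsilon\le p/\bar\Pi$. By (13) and $3/\sqrt n\le p$, the last two terms of (12) then sum to at most $4p$. In particular $B\le16np$.

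**Step 2. One round.** Let $D_k$ be the $k$-block containing $Z_\iota$, and put $D_{R+1}=D_R$. Define:

- $Q_k$, the number of evaluations of round $k$ in $D_k$;
- $X_k$, the number of evaluations of round $k$ in $S\cap D_{k+1}$;
- $\Omega_k$, the event that no evaluation before round $k$ falls in $S\cap D_k$.

Then $\Omega_1$ is certain and $\Omega_k\cap\{X_k=0\}\subset\Omega_{k+1}$. For $\delta>0$ and $y=16np/(\delta K_k)$, we claim that
$$\mathbb P(Q_k>y)\le\delta,\qquad\mathbb E[X_k;\ \Omega_k,\ Q_k\le y]\le\varepsilon_k/\delta .\tag{15}$$
The run does not depend on $\iota$, so $\mathbb EQ_k\le B/K_k$. Markov's inequality gives the first bound.

For the second, run the algorithm with the same random seeds, but with $F$ replaced by $0$ on $D_k$. On $\Omega_k$, the two runs submit the same list in round $k$. Condition on the seeds, on the $\theta_j$, on the index of $D_k$, and on all choices of the construction except those made in $D_k$ and its sub-blocks. The modified list is then fixed.

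A fixed point of $D_k$ belongs to $S$ with conditional probability $p/p_{k-1}$. Given this, it belongs to $D_{k+1}$ with probability $K_k/K_{k+1}$, since $\iota$ is still uniform among the indices in $D_k$. Summing over at most $y$ points gives the second bound.

**Step 3. All rounds.** Taking $\delta=\sqrt{\varepsilon_k}$ in (15) gives $\mathbb P(\Omega_k\setminus\Omega_{k+1})\le2\sqrt{\varepsilon_k}$ for $k<R$. Hence $\mathbb P(\Omega_R)\ge3/4$.

Now apply (15) with $k=R$ and $\delta=1/4$, and set $\Omega=\Omega_R\cap\{Q_R\le y\}$. On this event $T=X_R$. So $\mathbb P(\Omega)\ge1/2$ and $\mathbb E[T;\Omega]\le4\varepsilon_R$. By (14), the last term of (12) is at least
$$\frac p{1024\,p/p_{R-1}+160\,K_R/(np)}>4p .$$
This contradicts Step 1. ∎

### D.3 Parameters for Theorem 1

If $\lambda<2^{28}$, Lemma 5 suffices. Otherwise let $z\ge1$ be the largest power of two not exceeding $2^{-84}\lambda^3$. Let $p$ be the largest power of two with $np^3\le z$. Then $np^3>z/8$ and $p\ge c\lambda n^{-1/3}$.

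For $0\le k\le R-1$, write $i=R-1-k$ and define
$$x_k=\frac{(2^{28}z)^{2^i}}{2^{15}\,8^i\,z},\qquad\text{so that}\qquad x_{R-1}=2^{13},\quad x_{k-1}=2^{12}8^iz\,x_k^2 .$$
Since $2^{R-1}\le3(2^{R-1}-\frac23)$, we have
$$(2^{28}z)^{2^{R-1}}\le z^{2/3}(2^{84}z)^{2^{R-1}-2/3}\le z^{2/3}n^{1/3}\le z/p .$$
It follows that $px_0\le1/2=p_0$.

For $1\le k\le R-1$, set $p_k=px_k$ and $K_{k+1}=2^{-i}p_k^{-2}$. The recursion shows that the $p_k$ decrease and that $p_k\le8^{-i}$. Hence $1=K_1\le K_2\le\dots\le K_R$. It also gives
$$\varepsilon_k\le16z\,2^ix_k^2/x_{k-1}=2^{-8}4^{-i},$$
which is the first condition of (14).

The second condition follows, for large $n$, from $x_{R-1}=2^{13}$ and $p>n^{-1/3}/2$. For $R\ge2$, the third follows from $K_R=2^{-26}p^{-2}\le2^{-23}np$. For $R=1$ it holds because $K_1=1$.

Finally, $\sum_k(K_kp_{k-1}^2)^{1/3}\le1+\sum_{i\ge0}2^{-i/3}\le6$. Proposition 3 gives $\mathcal E_{R,2/3}(n)\ge c\lambda n^{-1/3}$, with $c$ independent of $R$. ∎

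### D.4 Parameters for Theorem 2

Let $\gamma=\gamma_{R,s}<1/2$ and $y_k=(1-2\gamma)A_k/a^k$. Then
$$0=y_0<y_1<\dots<y_{R-1}=\gamma,\qquad ay_k=y_{k-1}+1-2\gamma .$$
For $1\le k\le R-1$, choose powers of two $p_k$ and $K_{k+1}$ within a factor two of $n^{-y_k}$ and $n^{ay_k}$. Choose a power of two $p$ within a factor two of $\delta n^{-\gamma}$.

Then $\varepsilon_k\le C\delta^2$ for $k<R$, and $p/p_{R-1}\le C\delta$. Also $K_R=o(np)$, because $(a+1)\gamma<1$. So (14) holds for a small constant $\delta=\delta(R)$ and all large $n$.

Each term $K_k^{1-s}p_{k-1}^s$ is at most $2$. Proposition 3 therefore gives $\mathcal E_{R,s}(n)\ge c_{R,s}\,n^{-\gamma}$. Together with Lemma 5, this completes the proof of Theorem 2. ∎
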